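# Which Noise Covariances Make Gaussian SPAWN Converge on Every Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian Sum-Product Algorithm over a Wireless Network (gSPAWN) for estimation from relative measurements, where the two ends of each link have the same noise covariance, taken from a set $\mathcal C$. We determine the worst-case behavior over networks of $n$ sensors for every compact set $\mathcal C$ of positive definite matrices. If $\mathcal C$ has one element, the convergence time is $\Theta(n^3)$. If it has several elements that are simultaneously diagonalizable by congruence, the algorithm always converges, but the time is $e^{\Theta(n)}$ and the limiting error can be exponentially large. In every other case, there is a finite tree of maximum degree three that makes any network containing it as a branch diverge. For vector parameters and independent link covariances with a density, large randomly diluted grids are unstable with probability tending to one. In non-line-of-sight localization, two scatterer orientations guarantee convergence, and any three permit divergence on a line.

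## I. Introduction

In localization and synchronization problems, each node of a wireless sensor network estimates its own parameter from noisy measurements relative to its neighbors. Belief propagation solves such problems exactly on trees, but sends a different message over each link. The SPAWN algorithm of Wymeersch, Lien and Win [2] lets each node broadcast a single belief instead.

Leng, Tay, Quek and Shin [1] analyzed its Gaussian version, gSPAWN. They proved that the belief covariances converge, and that the means converge if a limiting matrix $Q$ has spectral radius below one. They verified this condition when the model matrices share singular vectors, and deduced convergence for localization among parallel or orthogonal scatterers. Their appendix gives an unstable example. However, it uses self-loops and different covariances at the two ends of a link, so it does not decide whether reciprocal measurements need any condition at all.

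Later, Du and Ma [3] proved convergence on arbitrary topologies for a broadcast algorithm of this type with scalar parameters. Li and Wu [4] studied convergence conditions for gSPAWN on high-order graphical models, and Du et al. [5] gave a spectral radius criterion for ordinary vector belief propagation. Such criteria test one given network. Tuna [6] showed that matrix-weighted consensus can be unstable if asymmetric weights are chosen freely. In gSPAWN the weights are not free, since they solve a nonlinear fixed point equation.

A designer usually knows the possible link covariances, but not the topology. We therefore ask which sets $\mathcal C$ of covariances make gSPAWN converge on every network, and how fast. Call $\mathcal C$ *simultaneously diagonalizable by congruence* (SDC) if there is an invertible $S$ such that $SCS^\top$ is diagonal for all $C\in\mathcal C$. Our main contribution is the following classification (Theorems 1 and 2).

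| Set of link covariances | Worst-case convergence time |
|---|---|
| One matrix | $\Theta(n^3)$ |
| SDC, at least two matrices | $e^{\Theta(n)}$ |
| Not SDC | Divergence on a tree of maximum degree three |

Any two covariances are SDC, while in dimension at least two a generic triple is not. Theorem 3 shows that instability is also typical of large random networks.

Convergence in the first two rows follows from [1] by a change of coordinates, and the cubic order is the classical one for random walks [7]. To our knowledge, the exponential lower bound, the necessity of SDC and the result for random networks are new.

Sections II and III describe the model and the algorithm. Section IV contains the analysis, Section V applies it to non-line-of-sight (NLOS) localization, and Section VI concludes. The Appendix gives an exact divergent example with five nodes.

*Notations:* Measurements, noises and estimates are in bold. We write $r(A)$ for the spectral radius, $\|A\|$ for the spectral norm, and $\preceq$ for the positive semi-definite order. The letter $K$ denotes a positive constant whose value may change between occurrences.

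## II. System Model

Sensor $i\in\{0,\dots,n\}$ has a parameter $s_i\in\mathbb R^d$ and a set of neighbors $\mathcal B_i$. At time $l$ it observes
$$\mathbf d_{ij}^{(l)}=s_i-s_j+\boldsymbol\omega_{ij}^{(l)},\qquad j\in\mathcal B_i .$$
This is the model used for localization in [1, Sec. V]. The following is assumed throughout.

**Assumption 1.**

(i) The network is a finite, connected, simple undirected graph. The reference node $0$ knows $s_0$.

(ii) The noises have zero mean and covariances $C_{ij}=C_{ji}\in\mathcal C$, and are independent over ordered pairs $(i,j)$. They are either independent over $l$ (the *adaptive* case) or constant in $l$ (the *static* case).

(iii) There are $a,b>0$ with $aI\preceq C\preceq bI$ for all $C\in\mathcal C$.

## III. The Gaussian SPAWN Algorithm

### A. Updates and Error Recursion

The reference node keeps $\boldsymbol\mu_0^{(l)}=s_0$ and $P_0^{(l)}=0$. As in [1], every other node starts with mean zero and a covariance $P_i^{(0)}\succeq0$ that depends only on its degree. It computes
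$$W_{ij}^{(l)}=\big(C_{ij}+P_j^{(l-1)}\big)^{-1},\qquad P_i^{(l)}=\Big(\sum_{j\in\mathcal B_i}W_{ij}^{(l)}\Big)^{-1},\qquad \boldsymbol\mu_i^{(l)}=\sum_{j\in\mathcal B_i}Q_{ij}^{(l)}\big(\boldsymbol\mu_j^{(l-1)}+\mathbf d_{ij}^{(l)}\big),$$
where $Q_{ij}^{(l)}=P_i^{(l)}W_{ij}^{(l)}$. Let $Q^{(l)}$ have these blocks for neighbors $i,j\ge1$, and zero blocks elsewhere. The errors $\mathbf e_i^{(l)}=\boldsymbol\mu_i^{(l)}-s_i$ satisfy
$$\mathbf e^{(l)}=Q^{(l)}\mathbf e^{(l-1)}+\boldsymbol\xi^{(l)},\qquad \boldsymbol\xi_i^{(l)}=\sum_{j\in\mathcal B_i}Q_{ij}^{(l)}\boldsymbol\omega_{ij}^{(l)}.\tag{1}$$
The mean-square deviation (MSD) is $\mathbb E\|\mathbf e^{(l)}\|^2$.

By Lemma 1 below, the covariances converge to the unique solution of
$$P_i=\Phi(P)_i:=\Big(\sum_{j\in\mathcal B_i}(C_{ij}+P_j)^{-1}\Big)^{-1},\qquad P_0=0.\tag{2}$$
We write $W_{ij}$, $Q_{ij}$ and $Q$ for the corresponding limits, and note that $\sum_{j\in\mathcal B_i}Q_{ij}=I$.

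If $r(Q)<1$, then the $Q^{(l)}$ are eventually uniform contractions in a fixed norm, so $\mathbb E\mathbf e^{(l)}\to0$ and the MSD converges. We then define the *convergence time* as $\tau=1/(1-r(Q))$, and otherwise put $\tau=\infty$. Let $\tau_n(\mathcal C)$ be its supremum over networks with $n$ non-reference nodes.

The congruence $C\mapsto SCS^\top$ changes $P_i$ to $SP_iS^\top$ and $Q_{ij}$ to $SQ_{ij}S^{-1}$, so it preserves the spectrum of $Q$. We may therefore normalize any chosen member of $\mathcal C$ to be $I$.

### B. Comparison with the Jacobi Iteration

The Jacobi iteration [8] uses the weight $C_{ij}^{-1}$ at both ends of a link, and converges on every network. In gSPAWN the two ends use $(C_{ij}+P_j)^{-1}$ and $(C_{ij}+P_i)^{-1}$. We will show that this mismatch can accumulate along a path. For diagonal covariances it produces a drift away from the reference node. For covariances that are not SDC it also produces rotations, and these cause divergence.

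## IV. Convergence Analysis of gSPAWN

### A. Convergence and Locality of Covariance Matrices

We start with two elementary lemmas. The first uses a standard contraction argument for Riccati maps (cf. [5], [9]). In it we also allow infinite, connected, locally finite graphs without a reference node.

**Lemma 1.** *Equation (2) has a unique bounded positive semi-definite solution, and the iteration converges to it from every bounded positive semi-definite start. At non-reference nodes, $aI/|\mathcal B_i|\preceq P_i\preceq3bI$. If two networks coincide within distance $R$ of node $i$, their solutions satisfy*
$$\|P_i-P_i'\|\le K\kappa^R,$$
*where $K$ and $\kappa<1$ depend only on $a,b$.*

*Proof:* The map $\Phi$ is monotone. Two non-reference leaves are never adjacent, so $\Phi$ preserves the bounds $P_i\preceq3bI$ at leaves and $P_i\preceq2bI$ elsewhere. Iterating from zero therefore gives a solution. The lower bound is immediate from (2).

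Let $P,P'$ obey these upper bounds, and suppose that
$$aI+P_j\preceq(1+\delta)(aI+P_j')\qquad\text{for all }j\in\mathcal B_i.$$
This always holds with $\delta=3b/a$. It implies $C_{ij}+P_j\preceq(1+\delta)(C_{ij}+P_j')$, and hence $\Phi(P)_i\preceq(1+\delta)\Phi(P')_i$. With $\kappa=3b/(a+3b)$, we obtain
$$aI+\Phi(P)_i\preceq(1+\kappa\delta)\big(aI+\Phi(P')_i\big).$$
Applying this $R$ times, and exchanging $P$ and $P'$, proves the last claim. Uniqueness and convergence follow in the same way after enlarging $b$ to cover the initial values. ∎

**Lemma 2.** *If real matrices $A_l$ converge to $A$ and $r(A)>1$, then there are $\gamma>1$, $l_0\ge1$ and a vector $x$ such that $\|A_l\cdots A_{l_0+1}x\|\ge\gamma^l$ for all $l>l_0$.*

*Proof:* Choose $\gamma\in(1,r(A))$ that is not the modulus of an eigenvalue. Write vectors as $u+v$ according to the eigenvalues outside and inside the circle of radius $\gamma$. In suitable norms, $A$ expands $u$ by more than $\gamma$ and $v$ by less than $\gamma$. For large $l$, the matrix $A_l$ thus preserves the cone $\|v\|\le\|u\|$ and expands $u$ there by at least $\gamma$. Take a sufficiently long vector in this cone. ∎

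Since $\boldsymbol\xi^{(l_0)}$ has a positive definite covariance, Lemma 2 shows that in the adaptive case the MSD grows exponentially whenever $r(Q)>1$.

### B. Accumulated Weight Mismatch

Suppose that $I\in\mathcal C$. A *module* is an infinite network without a reference node, of the following form. It has a path indexed by $\mathbb Z$, called the *spine*. Finitely many spine nodes each carry one *tooth*, which is a pendant path with two additional nodes. All covariances lie in $\mathcal C$, and all but finitely many equal $I$.

Let $C_i$ be the covariance of the spine link $\{i,i+1\}$, and put
$$T_i=W_{i+1,i}W_{i,i+1}^{-1}=(C_i+P_i)^{-1}(C_i+P_{i+1}).\tag{3}$$
On a bare spine with all covariances equal to $I$, the solution is $P_i=I$. By Lemma 1, in any module $T_i^{\pm1}-I$ decays exponentially as $|i|\to\infty$. Hence the *mismatch* of the module,
$$T=\cdots T_1T_0T_{-1}\cdots,$$
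exists and is invertible. We will often use the telescoping bound
$$\Big\|\prod X_i-\prod Y_i\Big\|\le e^{\sum\|X_i-I\|+\sum\|Y_i-I\|}\sum\|X_i-Y_i\|.\tag{4}$$

Let $\Gamma$ be the closure in $GL_d(\mathbb R)$ of the set of mismatches. Define $\Gamma_0$ in the same way using modules without teeth.

**Lemma 3.** *The sets $\Gamma$ and $\Gamma_0$ are groups.*

*Proof:* Reflecting a module inverts its mismatch. Given modules with mismatches $T'$ and $T''$, place their irregular parts around the nodes $-k$ and $k$ of one spine. Within distance $k+|i|-O(1)$ of node $i$, the result coincides with a translate of the first module if $i\le0$, and of the second if $i>0$. By Lemma 1 and (4), its mismatch is $T''T'+O(\kappa^k)$. Taking closures proves the lemma. ∎

The next lemma produces small mismatches that distinguish different variances. Let $d=1$. Let $h_\ell(x,y)$ be the mismatch of the module in which the link $\{0,1\}$ has variance $x$, node $\ell\ge3$ carries a tooth whose two links have variance $y$, and all other variances are $1$. Put $\theta=2-\sqrt3$.

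**Lemma 4.** *For all $x,y>0$,*
$$\lim_{\ell\to\infty}\theta^{-\ell}\log h_\ell(x,y)=u(x)v(y),$$
*where $u(x)=0$ if and only if $x=1$, and $v$ is positive and strictly decreasing.*

*Proof:* Let $P$ and $P'$ be the solutions without and with the tooth, and put $D_i=P_i-P_i'$ on the spine. Iterating from zero shows that $D_i\ge0$, and then (2) gives $D_\ell>0$. Subtracting the two equations for the inverse variances gives, for $i<\ell$,
$$D_i=\alpha_iD_{i-1}+\beta_iD_{i+1},\qquad \alpha_i=Q_{i,i-1}Q'_{i,i-1},\quad\beta_i=Q_{i,i+1}Q'_{i,i+1}.\tag{5}$$
The coefficients are bounded away from zero, and $\sqrt{\alpha_i}+\sqrt{\beta_i}\le1$ by the Cauchy–Schwarz inequality. In particular, $D_i>0$ for $i\le\ell$, and $\alpha_i+\beta_i$ is bounded away from one.

Since $D_i\to0$ as $i\to-\infty$, equation (5) forces the maximum of $D$ on any half-line $(-\infty,j]$, $j\le\ell$, to lie at $j$. The ratios $\rho_i=D_i/D_{i+1}$, $i<\ell$, therefore lie in $(0,1)$. They satisfy
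$$\rho_i=\frac{\beta_i}{1-\alpha_i\rho_{i-1}},$$
so they are bounded away from $0$ and $1$.

This recursion maps $[0,1]$ into itself with Lipschitz constant at most $\alpha_i\beta_i/(1-\alpha_i)^2\le1/4$. A change in the coefficients at $i-k$ thus changes $\rho_i$ by at most $K4^{-k}$ times as much. When all coefficients equal $1/4$, the solution is $\rho_i=\theta$. Applying Lemma 1 to the coefficients, we obtain three facts.

- For some $\lambda<1$, we have $|\rho_i-\theta|\le K(\lambda^i+\lambda^{\ell-i})$ for $0\le i<\ell$.
- For fixed $i$, the ratio $\rho_i$ has a limit as $\ell\to\infty$ that depends only on $x$.
- For fixed $k\ge1$, both $\rho_{\ell-k}$ and $D_\ell$ have positive limits that depend only on $y$.

Split the product $D_1=D_\ell\prod_{i=1}^{\ell-1}\rho_i$ at $\ell/2$, and apply dominated convergence to $\sum\log(\rho_i/\theta)$. This gives
$$\theta^{-\ell}D_1\to u_0(x)v(y)\quad\text{with }u_0(x),v(y)>0.\tag{6}$$

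The product of $(1+P'_{i+1})/(1+P'_i)$ over the whole spine is $1$. Therefore
$$h_\ell(x,y)=\frac{g(P_1')}{g(P_0')},\qquad g(p)=\frac{x+p}{1+p}.$$
By reflection symmetry, $P_0=P_1$; call this value $p$. The mean value theorem yields
$$\log h_\ell(x,y)=\Big(\frac{x-1}{(1+p)(x+p)}+o(1)\Big)(1-\rho_0)D_1 .$$
Together with (6), this proves the limit formula and the claim about $u$.

Finally, take $x=1$ and $y_1<y_2$, and now let $P$ and $P'$ be the solutions with teeth of variances $y_2$ and $y_1$. Their difference is non-negative, has a positive value at $\ell$ that does not depend on $\ell$, and satisfies (5). The argument for (6) shows that $\theta^{-\ell}(P_1-P_1')$ has a positive limit. This limit equals $u_0(1)(v(y_1)-v(y_2))$, so $v$ is strictly decreasing. ∎

**Proposition 1.**

(i) *If $I,A,B\in\mathcal C$ and $AB\ne BA$, then $\Gamma\supseteq\{e^{tZ}:t\in\mathbb R\}$ for some skew-symmetric $Z\neq0$. Only the covariances $I,A,B$ are needed.*

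(ii) *If $d\ge2$ and $I$ is an interior point of $\mathcal C$ among symmetric matrices, then $\Gamma_0$ contains such a subgroup.*

*Proof:* For a closed matrix group, the set of $X$ such that $e^{tX}$ belongs to the group for all real $t$ is a vector space closed under commutators [10, Ch. 3]. In each case it suffices to find two non-commuting symmetric matrices in this Lie algebra.

(i) A module that uses only $I$ and $A$ decouples in an eigenbasis of $A$. Hence the matrix functions $h_\ell(A,1)$ and $h_\ell(A,A)$ are mismatches. Raise them to the power $\lfloor t\theta^{-\ell}\rfloor$ and let $\ell\to\infty$. Lemmas 3 and 4 show that $u(A)$ and $u(A)v(A)$ lie in the Lie algebra of $\Gamma$.

By Lemma 4, the map $x\mapsto(u(x),u(x)v(x))$ is injective. A generic linear combination $X$ of these two matrices therefore has the same eigenspaces as $A$. Likewise, the Lie algebra contains a symmetric $Y$ with the same eigenspaces as $B$. Since $A$ and $B$ are polynomials in $X$ and $Y$ respectively, $XY\ne YX$.

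(ii) We first construct scalar modules without teeth. Let
$$\psi(t)=\operatorname{artanh}t-\operatorname{artanh}(t/3).$$
For small $t>0$, define $t'$ by $\psi(t')=2\psi(t)$. Put $(t_1,t_2,t_3)=(t,t,-t')$ and $t_i=0$ otherwise, and set
$$p_i=\frac{1+t_i}2,\qquad q_i=\frac{1-t_i}2,\qquad S_i=3\exp\Big(-2\sum_{j\le i}\psi(t_j)\Big),$$
$$P_i=\frac{S_ip_i}{1+p_i}=\frac{S_{i-1}q_i}{1+q_i},\qquad c_i=S_i-P_i-P_{i+1}.$$
The variances $c_i$ equal $1$ outside $0\le i\le3$, and tend to $1$ as $t\to0$. We have $c_i+P_{i+1}=P_i/p_i$ and $c_{i-1}+P_{i-1}=P_i/q_i$, so $P=\Phi(P)$.

By (3), $T_i=(1+q_{i+1})/(1+p_i)$, and the mismatch $h$ satisfies
$$\log h=2\operatorname{artanh}(t'/3)-4\operatorname{artanh}(t/3).$$
If this vanished, the definition of $t'$ would also give $\operatorname{artanh}t'=2\operatorname{artanh}t$. Then $t'$ would equal both $2t/(1+t^2/9)$ and $2t/(1+t^2)$, which is impossible. Thus $\log h$ is non-zero and tends to zero with $t$.

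Let $\Pi$ be any orthogonal projection of rank one. For small $t$, the covariances $I+(c_i-1)\Pi$ lie in $\mathcal C$ and give the mismatch $e^{(\log h)\Pi}$. Hence every such $\Pi$ lies in the Lie algebra of $\Gamma_0$. These projections do not all commute, and the proof is complete. ∎

### C. Convergence Time for Diagonalizable Covariances

**Theorem 1.** *Suppose that $\mathcal C$ is SDC. Then $r(Q)<1$ on every network. Moreover:*

(i) *If $\mathcal C$ has one element, then $\tau_n(\mathcal C)=\Theta(n^3)$.*

(ii) *Otherwise $\tau_n(\mathcal C)=e^{\Theta(n)}$, with constants depending on $\mathcal C$. There are trees of maximum degree three on which both $\tau$ and the limiting MSD are $e^{\Omega(n)}$.*

*Proof:* After a congruence the coordinates decouple, so in bounding $\tau$ we may take $d=1$ and $1\in\mathcal C$. Then $Q$ describes a random walk that is absorbed at node $0$, and Lemma 1 gives $Q_{ij}\ge a/(4b|\mathcal B_i|)$.

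Each node is adjacent to at most three nodes of a shortest path. The degrees along such a path thus sum to at most $3(n+1)$, and their product is at most $e^{3(n+1)}$. From any start, the walk is absorbed within $n$ steps with probability at least $q=(a/4b)^ne^{-3(n+1)}$. Hence $r(Q)^n\le1-q$, and $\tau\le n/q=e^{O(n)}$.

If there are symmetric conductances $c_{ij}$ with $Q_{ij}=c_{ij}/\sum_kc_{ik}$, the Perron–Frobenius and Rayleigh principles give
$$\tau=\max_{x\neq0,\ x_0=0}\ \frac{\sum_i x_i^2\sum_{j\in\mathcal B_i}c_{ij}}{\sum_{\{i,j\}}c_{ij}(x_i-x_j)^2}.\tag{7}$$

(i) Here we can take $c_{ij}=1/((1+P_i)(1+P_j))\in[1/16,1]$. Summing along a path to node $0$ gives $x_i^2\le n\sum_{\{j,k\}}(x_j-x_k)^2$, so $\tau\le16n^3$.

For the lower bound, join node $0$ by a path of length $\lfloor n/2\rfloor$ to a clique containing the remaining nodes. Let $x_i$ be the distance from node $0$, truncated at $\lfloor n/2\rfloor$. The numerator in (7) is then $\Omega(n^4)$ and the denominator is $O(n)$.

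(ii) Use a coordinate in which the variances include $1$ and some $x\ne1$. By Lemma 4, the group $\Gamma$ is non-trivial, so some module has mismatch below $1/4$.

Cut from this module a piece with $L$ spine links, centered on its irregular part. Chain $k$ copies of the piece, label the spine $0,\dots,N$, and make node $0$ the reference. For a sufficiently large fixed $L$, Lemma 1 and (4) show that the product of the $T_i$ over each piece other than the first and last is at most $1/2$.

Symmetric conductances exist on any tree, and along the spine they satisfy
$$\frac{c_{N-1,N}}{c_{01}}=\prod_{i=1}^{N-1}\frac{W_{i,i+1}}{W_{i,i-1}}=\frac{W_{N-1,N}}{(C_{01}+P_1)^{-1}}\prod_{i=0}^{N-2}T_i^{-1}\ge\frac{2^k}{K}.$$
Taking $x_i=1$ for all $i\ne0$ in (7) gives $\tau\ge2^k/K$. Every large $n$ is obtained with $k=\Theta(n)$ by lengthening the last piece by a bounded amount.

It remains to bound the MSD on these trees, in the original coordinates. The limiting covariance $\Sigma$ of $\boldsymbol\xi^{(l)}$ is block diagonal. Its blocks satisfy $\sum_jQ_{ij}C_{ij}Q_{ij}^\top\succeq aI/3$, because $\sum_jQ_{ij}=I$ has at most three terms. In the adaptive case the limiting MSD is
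$$\sum_{j\ge0}\operatorname{tr}\big(Q^j\Sigma (Q^j)^\top\big)\ge \frac a3\sum_{j\ge0}r(Q)^{2j}\ge\frac{a\tau}6 .$$
In the static case it is $\operatorname{tr}\big((I-Q)^{-1}\Sigma(I-Q)^{-\top}\big)\ge a\tau^2/3$, since $r(Q)$ is an eigenvalue of $Q$. ∎

For comparison, simply adding the measurements along paths to the reference node gives an MSD of at most $dbn^2$.

### D. Divergence of Belief Means

We now turn a rotation into an unstable mode. Given a module and a large integer $m$, the *arm* $\mathcal A$ consists of the spine nodes $-m+1,\dots,m$ and their teeth.

The arm is *attached* in a network if it does not contain the reference node and has exactly one link to the rest. This link has covariance $I$ and joins node $-m+1$ to a node that we label $-m$. Let $Q_{\mathcal A}$ be the principal submatrix of $Q$ on $\mathcal A$.

**Proposition 2.** *Suppose that $\Gamma\supseteq\{e^{tZ}\}$ for a skew-symmetric $Z\ne0$. Then there are an arm $\mathcal A$ and $\epsilon>0$ such that, in every network in which $\mathcal A$ is attached, $Q_{\mathcal A}$ has an eigenvalue with real part at least $1+\epsilon$. If $\Gamma_0$ contains the subgroup, the arm can be chosen without teeth.*

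*Proof:* Let $w_0=1+\pi\sqrt{-1}/4$. Then $|\tanh w_0|=1$ and $\operatorname{Re}w_0^2>0$. Every complex number of modulus one is an eigenvalue of some $e^{tZ}$. By continuity of eigenvalues and the open mapping theorem, some module therefore has a mismatch $T$ with an eigenvalue $-\tanh^2w_1$, where $\operatorname{Re}w_1^2>0$. Put
$$F(w)=T\cosh^2w+I\sinh^2w .$$
Then $\det F(w_1)=0$ and $\det F(0)\ne0$. Fix a closed disc $\mathcal D$ centered at $w_1$ on which $\operatorname{Re}w^2>0$, and on whose boundary $\det F\ne0$. We look for an eigenvalue
$$z=1+\frac{w^2}{2m^2},\qquad w\in\mathcal D .$$
All estimates below are uniform in $w\in\mathcal D$ and in the rest of the network.

With $x_{-m}=0$, the equation $Q_{\mathcal A}x=zx$ reads
$$\sum_{j\in\mathcal B_i}W_{ij}(x_j-x_i)=(z-1)P_i^{-1}x_i,\qquad i\in\mathcal A.\tag{8}$$
Consider a tooth at spine node $i$, with middle node $j$. Eliminating its tip gives
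$$\big((z^2-1)I+Q_{ji}\big)x_j=zQ_{ji}x_i .$$
By Lemma 1, $Q_{ji}$ and its inverse are uniformly bounded. Hence $x_j-x_i$ equals $(z-1)$ times a bounded analytic matrix applied to $x_i$, for $z$ near $1$. We may thus delete the teeth from (8), replacing $P_i^{-1}$ by a bounded analytic matrix $M_i(z)$. At nodes without a tooth, $M_i=P_i^{-1}$.

Put $y_i=2m(C_i+P_{i+1})^{-1}(x_{i+1}-x_i)$ for $-m\le i<m$. Then (8) is equivalent to the recursion
$$x_{i+1}=x_i+\frac{C_i+P_{i+1}}{2m}\,y_i,\qquad y_{i+1}=T_iy_i+\frac{w^2}{m}M_{i+1}x_{i+1},\qquad -m\le i<m,\tag{9}$$
with boundary conditions $x_{-m}=0$ and $y_m=0$. Starting from $x_{-m}=0$, the recursion gives $y_m=F_m(w)y_{-m}$ with $F_m$ analytic. Any zero of $\det F_m$ yields an eigenvalue.

By Lemma 1, the matrices $P_i-I$ and $T_i^{\pm1}-I$ are $O(\kappa^{|i|}+\kappa^{m-|i|})$. The distances of the step matrices in (9) from the identity thus have a bounded sum, and (4) applies.

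Consider the three layers of indices within $\sqrt m$ of $-m$, $0$ and $m$. There each step is $\operatorname{diag}(I,T_i)+O(1/m)$. Up to $o(1)$, the products over these layers are $\operatorname{diag}(I,E_m)$, $\operatorname{diag}(I,T)$ and $\operatorname{diag}(I,E_m')$, respectively. The matrices $E_m,E_m'$ do not depend on $w$, and they and their inverses are uniformly bounded.

Each of the two remaining stretches has $m-O(\sqrt m)$ steps of the form $I+H/m+O(m^{-2})$, so its product is $e^H+o(1)$. Here
$$H=\begin{bmatrix}0&I\\w^2I&0\end{bmatrix},\qquad e^H=\begin{bmatrix}\cosh w\,I&w^{-1}\sinh w\,I\\ w\sinh w\,I&\cosh w\,I\end{bmatrix}.$$
The lower right block of $e^H\operatorname{diag}(I,T)e^H$ is $F(w)$. Therefore
$$(E_m')^{-1}F_m(w)E_m^{-1}=F(w)+o(1).$$
By Rouché's theorem, for one sufficiently large $m$ and every network, $\det F_m$ has a zero in $\mathcal D$. The proposition follows with $\epsilon=\min_{\mathcal D}\operatorname{Re}w^2/(2m^2)$. ∎

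A network contains a rooted tree as a *branch* if no node of the tree except its root has other links or is the reference. To prevent the rest of the network from stabilizing the arm, we use the familiar device from spectral graph theory of an eigenvector supported on two identical branches.

**Theorem 2.**

(i) *Suppose that $\mathcal C$ is not SDC. There are $\epsilon>0$ and a finite rooted tree $\mathcal T$ of maximum degree three such that, on every network containing $\mathcal T$ as a branch, $Q$ has an eigenvalue with real part at least $1+\epsilon$. The tree uses three covariances, which can be taken from any non-SDC subset of $\mathcal C$.*

(ii) *If $d\ge2$ and $\mathcal C$ has non-empty interior, then on some line network $Q$ has an eigenvalue with real part above one.*

*On each of these networks, in both the adaptive and static cases, there is $\gamma>1$ such that*
$$\limsup_{l\to\infty}\gamma^{-l}\|\mathbb E\mathbf e^{(l)}\|>0$$
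*for all $(s_1,\dots,s_n)$ outside a proper linear subspace.*

*Proof:* (i) Normalize one member of the subset to $I$. Two other members fail to commute, since commuting symmetric matrices have a common orthonormal eigenbasis. Propositions 1(i) and 2 provide an arm $\mathcal A$. Let $\mathcal T$ consist of a root with two copies of $\mathcal A$ attached.

Exchanging the copies is an automorphism of the network, so they have the same weights at every iteration. Suppose that $Q_{\mathcal A}x=zx$. The vector equal to $x$ on one copy, $-x$ on the other and zero elsewhere is an eigenvector of $Q$ for $z$, because the two contributions at the root cancel.

(ii) Normalize an interior point to $I$, apply Propositions 1(ii) and 2, and attach the resulting arm directly to the reference node.

For the last claim, let $x^{(l)}$ be the difference of the mean errors on the two arms in (i), or the mean error in (ii). Then
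$$x^{(l)}=Q_{\mathcal A}^{(l)}x^{(l-1)},$$
and $x^{(0)}$ is a surjective linear function of $(s_1,\dots,s_n)$.

Each $Q_{\mathcal A}^{(l)}$ is invertible. Indeed, for a vector in its kernel, the equations at the tips force the middle nodes of the teeth to vanish. The spine has an even number of nodes, so elimination from its two ends forces all spine entries to vanish. The tips then vanish too.

By Lemma 2 and this invertibility, the initial vectors with $\|x^{(l)}\|=o(\gamma^l)$ form a proper subspace. ∎

Since the unstable eigenvalue has real part above one, the damped matrix $(1-\eta)I+\eta Q$ is also unstable for every $\eta>0$.

### E. Random Networks

Theorem 2(i) uses two exactly equal arms, which do not occur when the covariances have a density. The next lemma removes this difficulty. Continuity alone would not suffice, because we need an estimate that is uniform in the network size.

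**Lemma 5.** *Consider a network with maximum degree at most four and $r(Q)\ge1+\epsilon$. Add independent symmetric matrices, uniform in the Frobenius ball of radius $\eta$, to the covariances of $k$ given links. As $\eta\to0$, the probability that the new spectral radius is at most one tends to zero, uniformly over networks with given $a,b,d,k,\epsilon$.*

*Proof:* Let $t$ be the tuple of perturbations, and let $|t|$ be their largest Frobenius norm. We first extend the solution of (2) to complex $t$.

At the unperturbed solution $P$, the derivative of $\Phi$ maps $X$ to $\big(\sum_jQ_{ij}X_jQ_{ij}^\top\big)_i$. Moreover,
$$\sum_jQ_{ij}P_jQ_{ij}^\top\preceq\kappa\sum_jQ_{ij}(C_{ij}+P_j)Q_{ij}^\top=\kappa P_i .$$
The block row with entries $P_i^{-1/2}Q_{ij}P_j^{1/2}$ thus has norm at most $\sqrt\kappa$. Hence the derivative has norm at most $\kappa$ with respect to $\max_{i\ne0}\|P_i^{-1/2}X_iP_i^{-1/2}\|$, also for complex $X$.

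Since the degrees are bounded, $\Phi$ is analytic in the perturbations and in its argument, with uniformly bounded first and second derivatives, on a complex neighborhood of uniform size. So there is a uniform $\eta_0>0$ such that, for $|t|<2\eta_0$, it contracts a small ball about $P$ into itself. Its fixed point is analytic in $t$, and is the solution of (2) for real $t$. The resulting matrix $Q(t)$ has bounded block row sums, so $r(Q(t))\le1+K$ for a uniform $K>\epsilon$.

Fix a real direction $t_*$ with $|t_*|=1$, and put $\varphi(\zeta)=r(Q(\zeta\eta_0t_*))-1$ on the closed unit disc. The spectral radius of an analytic matrix function is continuous and subharmonic [11]. Let $\delta=\eta/\eta_0<1$ and
$$J=\{\zeta\in[0,\delta]:\varphi(\zeta)\le0\}.$$
If $J$ has positive length $|J|$, define
$$G(\zeta)=\frac1{|J|}\int_J\log\Big|\frac{1-s\zeta}{\zeta-s}\Big|\,ds .$$
This function is continuous on the disc, harmonic off $J$, and zero on the unit circle. We have $G(0)\ge\log(1/\delta)$. Replacing $J$ by an interval of the same length centered at $\operatorname{Re}\zeta$ in the singular term gives $G\le G_*:=\log(4e/|J|)$.

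The inequality $\varphi\le K(1-G/G_*)$ holds on $J$ and on the circle, and hence everywhere by the maximum principle. At $\zeta=0$ it gives $\epsilon\le K(1-\log(1/\delta)/G_*)$, that is,
$$|J|\le4e\,\delta^{K/(K-\epsilon)}=o(\delta).$$
Given the direction of the random perturbation, $|t|/\eta_0$ has density at most $kd(d+1)/(2\delta)$ on $[0,\delta]$. The lemma follows. ∎

Consider the grid $\Lambda_L=\{-L,\dots,L\}^2$. Each nearest-neighbor link is present independently with probability $p\in(1/2,1)$, and has an independent covariance with law $\nu$ on $\mathcal C$. The network is the component of the origin, which is the reference node. We condition on this component reaching the boundary of $\Lambda_L$.

**Theorem 3.** *Suppose that $\nu$ has a finite support that is not SDC, or that $d\ge2$ and $\nu$ has a density on the symmetric matrices. Then $r(Q)>1$ with probability tending to one as $L\to\infty$.*

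*Proof:* In the finite case, build $\mathcal T$ from the support of $\nu$. In the other case, consider the Lebesgue points in $\mathcal C$ at which the density is positive. They form a set of positive volume. This set is not SDC, because an SDC set lies in a subspace of dimension $d$. Build $\mathcal T$ from three of these points.

Take $\eta$ so small that the Frobenius balls of radius $\eta$ about the three covariances are disjoint. An *$\eta$-copy* is a branch shaped like $\mathcal T$ whose covariances lie in the corresponding balls. As in Schwenk's argument for random trees [12], we show that such a branch almost always appears.

Fix $R$ large compared with $\mathcal T$, and reveal the links inside $\Lambda_R,\Lambda_{2R},\dots$ in turn. Suppose that the origin is connected to a boundary node of $\Lambda_{jR}$. By prescribing a bounded number of unrevealed links inside $\Lambda_{(j+1)R}$, we can join this node to an $\eta$-copy. Its two arms lie on a straight line parallel to the side of the box, its teeth point outward, and all other links at its nodes are absent. This event has conditional probability at least some $q>0$ independent of $j$.

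The probability of reaching the boundary of $\Lambda_L$ without an $\eta$-copy is therefore at most $(1-q)^{\lfloor L/R\rfloor-1}$. For $p>1/2$, the probability of reaching the boundary is bounded below [13]. Hence an $\eta$-copy exists with conditional probability tending to one. In the finite case it is an exact copy for small $\eta$, and Theorem 2 applies.

In the density case, condition on the graph and on the ball, if any, that contains each covariance. Select an $\eta$-copy using only this information, and then condition on all covariances outside it. The covariances of the copy are independent, and each has the law $\nu$ conditioned on its ball. The centers are Lebesgue points with positive density, so these laws approach the uniform laws in total variation as $\eta\to0$.

With the covariances of the copy at the centers, Theorem 2 gives $r(Q)\ge1+\epsilon$. By Lemma 5, the conditional probability of $r(Q)\le1$ tends to zero with $\eta$, uniformly in $L$. Letting $L\to\infty$ and then $\eta\to0$ completes the proof. ∎

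## V. Application to Cooperative Localization in NLOS Environments

In the planar model of [1, Sec. V], consider links formed by single-bounce paths. A path reflected by a scatterer with unit direction vector $t$ contributes $\sigma_{ij}^{-2}\sec^2\phi\;tt^\top$ to $C_{ij}^{-1}$. Here $\phi$ is the angle between the path and the scatterer, and $\sigma_{ij}^2$ is the ranging noise variance. If $\sigma_{ij}=\sigma_{ji}$ and the scatterer directions are $t_1,t_2,\dots$, then
$$C_{ij}^{-1}=C_{ji}^{-1}=\sum_kc_{ij,k}\,t_kt_k^\top,\qquad c_{ij,k}\ge0.\tag{10}$$
As in [1], we assume that this matrix is invertible.

**Corollary 1.**

(i) *With two scatterer directions, at any angle, gSPAWN converges in mean to the true positions and its MSD converges, on every network.*

(ii) *With any three pairwise non-parallel directions, every non-empty open set of positive triples $(c_{ij,1},c_{ij,2},c_{ij,3})$ contains the link weights of a line network on which gSPAWN diverges.*

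(iii) *If these triples are independent and have a common density with compact support in $(0,\infty)^3$, then the random grid of Theorem 3 is unstable with probability tending to one.*

*Proof:* In (i), the congruence with $S=[t_1\ t_2]^\top$ makes every $C_{ij}$ diagonal, and Theorem 1 applies. For three pairwise non-parallel directions, the matrices $t_kt_k^\top$ form a basis of the symmetric $2\times2$ matrices. Thus (10) maps the positive triples diffeomorphically onto an open set of covariances. Theorems 2(ii) and 3 give (ii) and (iii). ∎

## VI. Conclusions

With reciprocal relative measurements, gSPAWN converges on every network exactly when the link covariances are simultaneously diagonalizable by congruence. Its worst-case convergence time is polynomial exactly when they are all equal. Both failures come from the accumulation of the mismatch between the weights at the two ends of a link.

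Our general constructions may need large networks and may diverge slowly, so they do not conflict with the good behavior simulated in [1]. We have not estimated the size at which instability typically appears. We also leave open whether every non-SDC set, including a finite one, admits a divergent line network.

## Appendix: An Exact Divergent Example with Five Nodes

Take the line $0-1-2-3-4$ with the positive definite covariances
$$C_{01}=\frac12\begin{bmatrix}9391&10380\\10380&11491\end{bmatrix},\qquad C_{12}=\begin{bmatrix}7&-12\\-12&61\end{bmatrix},$$
$$C_{23}=\begin{bmatrix}78&-3\\-3&15\end{bmatrix},\qquad C_{34}=\frac1{2356}\begin{bmatrix}502&825\\825&1357\end{bmatrix}.$$
The solution of (2) is
$$P_1=\begin{bmatrix}13&12\\12&19\end{bmatrix},\quad P_2=16I,\quad P_3=\begin{bmatrix}2&3\\3&5\end{bmatrix},\quad P_4=C_{34}+P_3 .$$
To verify this, put
$$U=\frac12\begin{bmatrix}523&216\\576&241\end{bmatrix},\qquad D=\begin{bmatrix}1/4&0\\0&4\end{bmatrix},\qquad V=\begin{bmatrix}479&-288\\-108&71\end{bmatrix}.$$
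The equations at nodes $1$, $2$ and $3$ follow, respectively, from
$$UP_1=(U-I)(C_{12}+P_2)=C_{01},$$
$$C_{12}+P_1=\operatorname{diag}(20,80),\qquad C_{23}+P_3=\operatorname{diag}(80,20),$$
$$VP_3=(V-I)(C_{34}+P_4)=C_{23}+P_2 .$$
These identities also give $Q_{10}^{-1}=U$, $Q_{21}^{-1}=I+D$ and $Q_{32}^{-1}=V$, while $Q_{43}=I$.

Solving $(I-Q)x=f$ for the increments $x_i-x_{i-1}$, starting from node $4$, shows that $I-Q$ is invertible. The diagonal blocks of its inverse are
$$U,\qquad U(I+D),\qquad (I+UD)V,\qquad I+(I+UD)(V-I).$$
Therefore
$$\operatorname{tr}(I-Q)^{-1}=2\operatorname{tr}(U+V+UDV)=2\Big(382+550-\frac{14843}{8}\Big)=-\frac{7387}{4}.$$
Some eigenvalue $z$ of $Q$ thus has $\operatorname{Re}(1-z)^{-1}<0$, that is, $\operatorname{Re}z>1$. The non-reference nodes form a path with four nodes, so every $Q^{(l)}$ is invertible, and the mean error diverges as in Theorem 2.
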